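\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\kl}{kl}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\Gp}{\mathcal{G}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qp}{\mathcal{Q}}
\newcommand{\Fp}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Thompson Sampling Agents Who See Only Each Other's Actions\\ Attain the Centralized Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The actions of a Thompson sampling agent are known to reveal the optimal action to an outside observer in the long run. We show that they reveal enough to take the place of shared data. We consider $n$ agents on a connected graph who face the same $K$-armed bandit. Each agent sees her own rewards and the actions of her neighbors, and runs Thompson sampling on this information. No reward or message is ever exchanged. For every prior, the total Bayesian regret after $T$ rounds is $O(\sqrt{KnT\log K})$ plus a term of lower order in $T$. Up to the factor $\sqrt{\log K}$, this is the minimax rate of a central controller who sees all $nT$ rewards. For Bernoulli arms with Beta or other regular priors, we prove that almost surely each agent plays each suboptimal arm $(1+o(1))\log T/(n\kl)$ times, where $\kl$ is the divergence of that arm from the best one. Hence, on every connected graph, the group pays the Lai--Robbins cost of exploration exactly once and divides it equally.
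\end{abstract}

\section{Introduction}\label{intro}

A multi-armed bandit asks an agent to learn which of several actions is best while she is being paid for the actions that she tries. Thompson sampling \cite{ts} does this by playing each action with the posterior probability that it is optimal. For a single agent the rule is well understood. Its Bayesian regret over $T$ rounds is $O(\sqrt{KT\log K})$ for every prior on $K$ arms \cite{rv16}. It also attains the logarithmic lower bound of Lai and Robbins \cite{lr85}, in expectation for Bernoulli arms \cite{km12,ag17} and along sample paths for Gaussian arms \cite{fg22}.

Kalkanl\i{} and \"Ozg\"ur \cite{ko20} looked at Thompson sampling from the outside. They noted that its action probabilities form a martingale, and deduced that, when the regret is sublinear, an observer who sees the actions and none of the rewards can estimate the optimal action consistently. Their result does not say how much the actions are worth, compared with the rewards that lie behind them. This matters most when the observers are themselves learners, such as firms that see each other's choices but not each other's profits.

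In this paper, we ask the following question: if several Thompson sampling agents watch each other's actions, how much do they lose by not sharing their rewards? The literature on social learning suggests that the loss should be large. Rational agents who see only actions can herd on a wrong one \cite{bhw92}. When they interact repeatedly and keep receiving private signals, their speed of learning is bounded by a constant that does not depend on the size of the group \cite{hmst21,hst24}. In a bandit there is the further difficulty that an agent's beliefs determine which data she collects.

We show that, for Thompson sampling, there is essentially no loss in the long run. On every connected graph, agents who observe only the actions of their neighbors match the Bayesian regret bound of a single agent who makes all the pulls, up to a constant factor and a lower order term. They also attain the centralized Lai--Robbins constant exactly. The agents follow no protocol and have no designated roles. To the best of our knowledge, these are the first results of this kind for Thompson sampling without communication. We compare them with earlier work in Section~\ref{main}.

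\section{Problem Setup}

\subsection{The Bandit Problem on a Network}

There are $K\ge2$ actions, also called arms, and $n\ge 2$ agents. The agents are the vertices of a connected undirected graph of diameter $\rho$. A parameter $\theta^*$ is drawn once from a prior. Playing arm $a$ gives a reward in $[0,1]$ with law $\nu(\theta^*,a)$ and mean $\mu_a=\mu_a(\theta^*)$. We let $A^*$ be the first arm that maximizes $\mu_a$, and write $\mu^*=\mu_{A^*}$.

We say that the problem has \emph{dimension} $d$ if there are fixed vectors $\phi(a)\in\mathbb{R}^d$ and a vector $w=w(\theta^*)$ such that $\mu_a=\phi(a)^\top w$ for every $a$. This holds for every problem with $d=K$, and for linear bandits with smaller $d$.

In round $t=1,2,\dots$ the agents move simultaneously. Agent $i$ plays $A^i_t$ and receives $Y^i_t$. Her information after round $t$ is
\[
\Hp^i_t=\sigma\big(Y^i_s,\ A^j_s:\ s\le t,\ j=i\text{ or $j$ is a neighbor of $i$}\big).
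\]
We write $\Gp_t$ for the $\sigma$-field generated by $\theta^*$ and all actions and rewards up to round $t$. We let $N^i_{a,t}$ be the number of times agent $i$ plays $a$ in the first $t$ rounds, and put $N_{a,t}=\sum_iN^i_{a,t}$.

\subsection{Thompson Sampling}

Agent $i$ draws $A^i_t$ from her posterior distribution of the optimal action,
\[
p^i_t(a)=\Prob(A^*=a\mid\Hp^i_{t-1}).
\]
Precisely, given $\Gp_{t-1}$, the pairs $(A^i_t,Y^i_t)$ are independent over $i$, the action $A^i_t$ has law $p^i_t$, and the reward $Y^i_t$ then has law $\nu(\theta^*,A^i_t)$. The law of the first $t-1$ rounds determines $p^i_t$, so this defines the process recursively. As is usual in Bayesian social learning, the prior, the graph and the decision rule are known to everyone.

The basic property of the rule is that
\begin{equation}\label{swap}
\Prob(E,\ A^i_{t+1}=a)=\Prob(E,\ A^*=a)\qquad\text{for every }E\in\Hp^i_t .
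\end{equation}
The agent appears on the right only through the event $E$. In particular, if $j$ and $k$ are neighbors, then \eqref{swap} holds for both of them on every event determined by their past actions. Therefore
\begin{equation}\label{mart}
N^j_{a,t}-N^k_{a,t}\ \text{ is a martingale in the filtration }\ \sigma(A^j_s,A^k_s:s\le t).
\end{equation}

\subsection{The Centralized Benchmark}

The total Bayesian regret of the group is
\[
R(T)=\sum_{t=1}^T\sum_{i=1}^n\Ex\big[\mu^*-\mu_{A^i_t}\big].
\]
We compare the group with a controller who makes all $nT$ pulls one after another and sees every reward. If the controller uses Thompson sampling, her Bayesian regret is at most $\sqrt{\frac12dnT\log K}$ \cite{rv16}. For $nT\ge K$ there is a prior on $K$ Bernoulli arms under which every controller has regret $\Omega(\sqrt{KnT})$ \cite{acfs02}. By the same lower bound, $n$ isolated agents have worst-case regret $\Omega(n\sqrt{KT})$ for $T\ge K$.

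For Bernoulli arms, let $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. A controller whose regret is subpolynomial on every instance must play each suboptimal arm $a$ at least $(1-o(1))\log T/\kl(\mu_a,\mu^*)$ times, with probability tending to one \cite{lr85}. Isolated agents pay this cost $n$ times.

\section{Main Results}\label{main}

Throughout, all agents follow Thompson sampling as described above. Our first result holds for every prior.

\begin{theorem}\label{thm1}
There is a universal constant $C$ with the following property. For every problem of dimension $d$, every connected graph and every $T\ge1$,
\begin{equation}\label{general}
R(T)\le C\sqrt{dnT\log K}+Cn\rho\sqrt d\,L\,(KT\log K)^{1/4},
\end{equation}
where $L=\log(nKT)$. If the graph is complete, then
\begin{equation}\label{complete}
R(T)\le C\sqrt{dnT\log K}+Cn\sqrt{dK}\,L^2 .
\end{equation}
\end{theorem}

The proof is in Section~\ref{pr1}.

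The first term is the centralized bound up to a constant, and it does not depend on the graph. For the complete graph and $d=K$, the second term is, up to logarithms, the cost of letting each agent try each arm once.

Our second result identifies the exact amount of exploration. We consider Bernoulli rewards with $\theta^*=\mu\in(0,1)^K$. We call the prior \emph{regular} if it has a density and, for each $\eta>0$, there is $\kappa>0$ such that the conditional density of each $\mu_a$ given the other coordinates is at least $\kappa$ on $[\eta,1-\eta]$. Independent Beta priors are regular. So is every prior whose density is bounded above and away from zero.

\begin{theorem}\label{thm2}
Suppose that the rewards are Bernoulli and the prior is regular. On every connected graph, almost surely,
\begin{equation}\label{limit}
\lim_{T\to\infty}\frac{N^i_{a,T}}{\log T}=\frac{1}{n\kl(\mu_a,\mu^*)}\qquad\text{for every agent $i$ and every }a\ne A^* .
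\end{equation}
\end{theorem}

The proof is in Section~\ref{pr2}.

Here ``almost surely'' includes the draw of $\mu$, as in \cite{ko20}. Equivalently, \eqref{limit} holds with probability one for Lebesgue almost every fixed $\mu$.

To see what the theorem says, take the graph to be a long path. An agent at one end observes a single neighbor. By time $T$, her own rewards from arm $a$ give a likelihood ratio of only about $T^{1/n}$ against that arm being optimal. She nevertheless explores it as if the ratio were $T$. The rest of the evidence lies in the rewards of $n-1$ other agents, most of whom she never observes, and all of it reaches her through the actions of one neighbor.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm2}, almost surely,
\[
\lim_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\sum_{i=1}^n\big(\mu^*-\mu_{A^i_t}\big)=\sum_{a\ne A^*}\frac{\mu^*-\mu_a}{\kl(\mu_a,\mu^*)},
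\]
and each agent contributes a fraction $1/n$ of this limit. An observer who knows $n$ and sees the actions of any one agent has strongly consistent estimators of $A^*$ and of $\kl(\mu_a,\mu^*)$ for every $a\neq A^*$.
\end{corollary}

\begin{proof}
Multiply \eqref{limit} by $\mu^*-\mu_a$ and sum. The estimators are the agent's most played arm and $\log T/(nN^i_{a,T})$.
\end{proof}

The proofs remain valid if the histories $\Hp^i_t$ are enlarged by any fixed pattern of further past actions and rewards. Thus publishing every reward would not change the limit \eqref{limit}.

We now discuss the closest earlier work. In cooperative bandits, a regret that improves with $n$ is usually obtained by exchanging reward statistics \cite{mkr19}, posteriors \cite{lg20} or arm recommendations \cite{sgs19}. The multi-agent Thompson sampling of \cite{bsm26} also uses a common posterior. A designer can reach the total in Corollary~\ref{cor} by appointing one leader to explore while the others copy her \cite{wpajr20}, and a free rider who sees only the leader's actions can have bounded regret \cite{jkl18}. Such a scheme puts the whole cost on one agent. It also learns from only $T$ rewards, so it cannot achieve \eqref{general}. A designer could instead encode rewards in actions, but our agents do nothing of this kind. Br\^anzei and Peres \cite{bp19} study equilibria of two players who see each other's actions in a one-armed bandit, and show that the players can learn from each other.

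The model nearest to ours is that of Deshpande, Mossel and Sohn \cite{dms22}. There, agents receive one private signal each and then repeatedly exchange samples from their posteriors. They are shown to agree in the limit and, under conditions on the signals, to reach the pooled posterior. Lemma~\ref{agree} below is a quantitative agreement statement in the spirit of that work and of \cite{aa05}. In our setting new private data arrive in every round, the samples are costly actions, and the samples decide which data arrive. Our proofs do not claim or use that the agents' beliefs approximate the pooled posterior.

\section{Conclusion}

We proved that Thompson sampling agents on a connected network can do without each other's rewards. Watching the actions of their neighbors gives them the centralized Bayesian regret rate for every prior, and the centralized Lai--Robbins constant, shared equally, for Bernoulli arms. These results concern information only. The exact posteriors may be expensive to compute, and we do not claim that following the rule is an equilibrium. We leave open whether the theorems extend to strongly connected directed graphs, and whether \eqref{limit} holds in expectation for every fixed $\mu$.

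\section{Proofs}

\subsection{Proof of Theorem~\ref{thm1}}\label{pr1}

We first show that neighbors nearly agree in most rounds. We then show that agents who nearly agree have the regret of an agent who has seen all of their rewards. In this subsection, $C$ denotes universal constants.

For probability vectors $p$ and $q$, let $h(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. Then $\sqrt h$ is a metric, and $h$ is at most the Kullback--Leibler divergence. Hence, for $\sigma$-fields $\Fp\subseteq\Fp'$,
\begin{equation}\label{entropy}
\Ex h\big(\Prob(A^*\in\cdot\mid\Fp'),\Prob(A^*\in\cdot\mid\Fp)\big)\le H(A^*\mid\Fp)-H(A^*\mid\Fp'),
\end{equation}
where the conditional entropy $H$ takes values in $[0,\log K]$.

\begin{lemma}\label{agree}
Let $S$ be a set of $m$ pairwise adjacent agents. Put $\Pp_t=\sigma(A^j_s:j\in S,\ s\le t)$ and $q_t=\Prob(A^*\in\cdot\mid\Pp_{t-1})$. Then
\[
\sum_{t=1}^T\sum_{i\in S}\Ex h(p^i_t,q_t)\le30\sqrt{mKT\log K}+36\,m\log K .
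\]
\end{lemma}

\begin{proof}
We reveal the actions of a round one at a time. For $t\le T$ and $i\in S$, let
\[
\Qp=\Pp_{t-1}\vee\sigma(A^j_t:j\in S,\ j<i),\qquad \Fp=\Hp^i_{t-1}\vee\Qp .
\]
Let $q'$ and $p'$ be the conditional laws of $A^*$ given $\Qp$ and $\Fp$, and write $p=p^i_t$. We have $\Hp^i_{t-1}\subseteq\Fp\subseteq\Hp^i_t$ and $\Pp_{t-1}\subseteq\Qp\subseteq\Pp_t$. Summing \eqref{entropy} over $t$, and using the chain rule for mutual information, gives
\begin{equation}\label{budget}
\sum_{t,i}\Ex h(p,p')\le m\log K,\quad \sum_{t,i}\Ex h(q',q_t)\le m\log K,\quad \sum_{t,i}I(A^*;A^i_t\mid\Qp)\le\log K .
\end{equation}
It remains to bound $h(p',q')$. We will use the inequality
\begin{equation}\label{elem}
(x^2-1)(y^2-1)\ge\tfrac12(y-1)^2-\tfrac52(x-y)^2\qquad(x,y\ge0).
\end{equation}
If $x$ and $y$ lie on the same side of $1$, the left side is at least $(x-1)(y-1)\ge\frac12(y-1)^2-\frac12(x-y)^2$. Otherwise the two numbers are $1-\alpha$ and $1+\beta$ with $\alpha\in[0,1]$ and $\beta\ge0$. The left side is then $-\alpha(2-\alpha)\beta(\beta+2)\ge-\beta^2-4\alpha\beta\ge-2(x-y)^2$, while $(y-1)^2\le(x-y)^2$. This proves \eqref{elem}.

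Fix an arm $a$ and condition on an atom of $\Qp$, so that the expectations in this paragraph are conditional. Put
\[
q=q'(a),\quad r=\Ex p(a),\quad u=\Ex\big(\sqrt{p'(a)}-\sqrt q\big)^2,\quad v=\Ex\big(\sqrt{p(a)}-\sqrt{p'(a)}\big)^2 .
\]
Since $\Ex p'(a)=q$, we have $u\le2q$ and $r\le2q+2v$. Suppose that $u>10v$, so that $q>0$ and $r\le2.4q$. Given $\Fp$, the variables $A^i_t$ and $A^*$ are independent with laws $p$ and $p'$. Therefore
\[
\Prob(A^*=A^i_t=a)=\Ex[p(a)p'(a)]=q(r+\zeta),\qquad \zeta=q^{-1}\Ex[(p(a)-q)(p'(a)-q)].
\]
Applying \eqref{elem} with $x^2=p(a)/q$ and $y^2=p'(a)/q$ gives $\zeta\ge u/2-5v/2\ge u/4$. The mutual information of $A^*$ and $A^i_t$ is a sum, over pairs of arms, of the nonnegative terms $\psi(x,y)=x\log(x/y)-x+y$, where $x$ is the joint probability and $y$ is the product of the marginals. For $x\ge y$ we have $\psi(x,y)\ge(x-y)^2/(2x)$. So the term $\psi_a$ of the pair $(a,a)$ satisfies
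\[
\psi_a\ge\frac{q\zeta^2}{2(r+\zeta)}\ge\frac{q(u/4)^2}{2(2.4q+0.5q)}\ge\frac{u^2}{100},
\]
where we used that $\zeta^2/(r+\zeta)$ increases in $\zeta$ and that $u/4\le q/2$. Thus $u\le10v+10\sqrt{\psi_a}$, whether or not $u>10v$.

Summing over $a$ and averaging over the atoms, we obtain
\[
\Ex h(p',q')\le10\Ex h(p,p')+10\sqrt{K\,I(A^*;A^i_t\mid\Qp)} .
\]
By \eqref{budget} and Cauchy--Schwarz, the sum of these terms over $t$ and $i$ is at most $10m\log K+10\sqrt{mKT\log K}$. The lemma follows from $h(p,q_t)\le3\big(h(p,p')+h(p',q')+h(q',q_t)\big)$.
\end{proof}

The next lemma uses the importance-weighted estimator of adversarial linear bandits \cite{dhk07} and the self-normalization arguments of \cite{bt08,dkl04}. These appear only in the analysis.

\begin{lemma}\label{pool}
Let $2\le t\le T$ and $\tau=t-1$. Let $x$ be any random probability vector on the arms, and put $D=\sum_i\Ex h(p^i_t,x)$. Then
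\[
\sum_{i=1}^n\Ex\big[\mu^*-\mu_{A^i_t}\big]\le\frac{2n}{\tau}+C\sqrt{\frac{dn(\log K+LD)}{\tau}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: regret is the correlation of a belief with past noise.}
Fix an agent $i$, whose index we omit in this step, and a round $s<t$. Let $\Sigma_s=\sum_bp_s(b)\phi(b)\phi(b)^\top$ and $g_s(a,b)=\phi(a)^\top\Sigma_s^+\phi(b)$, where $\Sigma_s^+$ is the pseudoinverse. If $p_s(a)>0$, then $\phi(a)$ is in the range of $\Sigma_s$, and so
\[
\sum_bp_s(b)g_s(a,b)\mu_b=\mu_a,\qquad \sum_bp_s(b)g_s(a,b)^2=g_s(a,a)\le\frac1{p_s(a)} .
\]
The last inequality follows by keeping only the term $b=a$ in the sum. Also $\sum_ap_s(a)g_s(a,a)=\operatorname{rank}\Sigma_s\le d$. Define
\[
J_s(a)=\one\{p_s(a)\ge1/(KT)\},\quad \hat Y_s(a)=J_s(a)g_s(a,A_s)Y_s,\quad \xi_s(a)=\hat Y_s(a)-J_s(a)\mu_a .
\]
Then $\Ex[\xi_s(a)\mid\Gp_{s-1}]=0$, and $v_s(a):=\Ex[\xi_s(a)^2\mid\Gp_{s-1}]\le J_s(a)g_s(a,a)\le KT$.

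The agent's regret in round $t$ is $\sum_a\Ex[(\one\{A^*=a\}-p_t(a))\mu_a]$. We substitute
\[
\mu_a=\hat Y_s(a)-\xi_s(a)+(1-J_s(a))\mu_a .
\]
The first term contributes nothing, because $\hat Y_s(a)$ is $\Hp^i_{t-1}$-measurable. The second contributes $\Ex[p_t(a)\xi_s(a)]$, because $A^*$ is $\Gp_{s-1}$-measurable. The third contributes at most $\Prob(A^*=a,J_s(a)=0)=\Ex[p_s(a)(1-J_s(a))]\le1/(KT)$. Put
\[
M^i(a)=\sum_{s<t}\xi_s(a),\qquad V^i(a)=\sum_{s<t}\big(\xi_s(a)^2+v_s(a)\big).
\]
Summing over $a$, $s$ and $i$ gives
\begin{equation}\label{corr}
\tau\sum_i\Ex\big[\mu^*-\mu_{A^i_t}\big]\le n+\Ex\sum_{i,a}p^i_t(a)M^i(a).
\end{equation}

We record two properties of these sums. First, $\xi_s(a)^2+v_s(a)\le2g_s(a,A_s)^2+2+g_s(a,a)$, and the right side is $\Hp^i_{t-1}$-measurable. When we average it against $p_t(a)$, we may therefore replace $a$ by $A^*$. Given $\Hp^i_{s-1}$, the variables $A^*$ and $A_s$ are independent with law $p_s$. Hence $\Ex g_s(A^*,A_s)^2=\Ex g_s(A^*,A^*)\le d$, and
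\begin{equation}\label{var}
\Ex\sum_ap^i_t(a)V^i(a)\le5d\tau .
\end{equation}
Second, $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$, so $\exp(\lambda\xi_s-\frac{\lambda^2}2(\xi_s^2+v_s))$ has mean at most one given $\Gp_{s-1}$. These factors are conditionally independent across agents. Thus, for every arm $a$, every fixed set $S$ of agents and every real $\lambda$,
\begin{equation}\label{super}
\Ex\exp\Big(\sum_{i\in S}\big(\lambda M^i(a)-\tfrac{\lambda^2}2V^i(a)\big)\Big)\le1 .
\end{equation}

\emph{Step 2: the common part of the beliefs.}
Let $S(a)=\{i:p^i_t(a)\ge x(a)/4\}$. Fix $\lambda>0$ and define
\[
W=\sum_a\sum_{S}n^{-(n-|S|)}\exp\Big(\sum_{i\in S}\big(\lambda M^i(a)-\tfrac{\lambda^2}2V^i(a)\big)\Big),
\]
where $S$ ranges over all sets of agents. By \eqref{super}, $\Ex W\le K(1+1/n)^n\le eK$. Keeping a single term of $W$ shows that, for every $a$,
\[
\lambda\sum_{i\in S(a)}M^i(a)\le\log W+(n-|S(a)|)\log n+\frac{\lambda^2}2\sum_{i\in S(a)}V^i(a).
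\]
We multiply by $x(a)$, sum over $a$ and take expectations. For $i\notin S(a)$ we have $x(a)\le4(\sqrt{x(a)}-\sqrt{p^i_t(a)})^2$, and for $i\in S(a)$ we have $x(a)\le4p^i_t(a)$. Together with \eqref{var} and Jensen's inequality, this gives
\begin{equation}\label{common}
\Ex\sum_ax(a)\sum_{i\in S(a)}M^i(a)\le\inf_{\lambda>0}\Big(\frac{\log(eK)+4LD}\lambda+10\lambda dn\tau\Big)\le C\sqrt{dn\tau(\log K+LD)} .
\end{equation}

\emph{Step 3: the private part of the beliefs.}
Let $\delta^i(a)=p^i_t(a)-x(a)\one\{i\in S(a)\}$. Considering the cases $i\in S(a)$ and $i\notin S(a)$ separately, we see that
\[
|\delta^i(a)|\le\min\Big\{1,\ 3\sqrt{p^i_t(a)}\,\big|\sqrt{p^i_t(a)}-\sqrt{x(a)}\big|\Big\}.
\]
Fix $i$ and $a$, and write $M=M^i(a)$ and $V=V^i(a)$. Integrating \eqref{super} with $S=\{i\}$ over a standard normal $\lambda$ shows that
\[
U=(1+V)^{-1/2}\exp\big(M^2/(2+2V)\big)
\]
has mean at most one. Also $\Ex M^2\le KT^2$ and $\Ex(1+V)\le1+2KT^2\le(KT)^4$. Outside an event of probability at most $2(KT)^{-4}$, we thus have $U\le(KT)^4$ and $1+V\le(KT)^8$, and consequently $M^2\le16L(1+V)$. By Cauchy--Schwarz, the exceptional event contributes at most $\sqrt{2KT^2(KT)^{-4}}\le1/K$ to $\Ex|M|$. Using Cauchy--Schwarz again, with \eqref{var}, we get
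\begin{equation}\label{private}
\Ex\sum_{i,a}\delta^i(a)M^i(a)\le n+12\sum_i\sqrt{L(1+5d\tau)\Ex h(p^i_t,x)}\le n+C\sqrt{dn\tau LD}.
\end{equation}
Adding \eqref{common} and \eqref{private} and substituting into \eqref{corr} proves the lemma.
\end{proof}

We now prove Theorem~\ref{thm1}. Choose a random probability vector $x_t$ for each round, and put $\bar D=\sum_{t\le T}\sum_i\Ex h(p^i_t,x_t)$. The first round costs at most $n$. We sum Lemma~\ref{pool} over the other rounds, using Cauchy--Schwarz and $\sum_{\tau<T}1/\tau\le L$, to obtain
\begin{equation}\label{master}
R(T)\le C\Big(nL+\sqrt{dnT\log K}+L\sqrt{dn\bar D}\Big).
\end{equation}
For a general graph, take $x_t=p^1_t$. Lemma~\ref{agree} with $m=2$ gives $\sum_t\Ex h(p^j_t,p^k_t)\le C\sqrt{KT\log K}$ for neighbors $j$ and $k$. The triangle inequality along shortest paths then gives $\bar D\le Cn\rho^2\sqrt{KT\log K}$, and \eqref{general} follows.

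For the complete graph, take $x_t=q_t$ from Lemma~\ref{agree} with $m=n$. Then $\bar D\le C(\sqrt{nKT\log K}+n\log K)$. The quantity $L\,(dn\sqrt{nKT\log K})^{1/2}$ is the geometric mean of $\sqrt{dnT\log K}$ and $n\sqrt{dK}L^2$, so \eqref{complete} follows from \eqref{master}.\qed

\subsection{Proof of Theorem~\ref{thm2}}\label{pr2}

The main task is the upper bound. By \eqref{swap}, it suffices to show that agent $i$ is very unlikely to hold more than her share of the evidence against arm $a$ when $a$ is in fact optimal. We will show that in this situation every other agent holds at least her own share. The total evidence against the optimal arm is then too large to be probable.

In this subsection, constants may depend on $n$, $K$, the prior and the parameters that are held fixed. Given $\mu$, we may regard the successive rewards of each agent from each arm as independent i.i.d.\ sequences. We write $\hat\mu^k_{a,t}$ for agent $k$'s empirical mean of arm $a$ after round $t$, set to zero if she has not played it.

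We call a sequence of events $(E_t)_{t\ge2}$
\begin{itemize}
\item \emph{summable} if $\sum_t\Prob(E_t)<\infty$;
\item \emph{rare} if $\Prob\big(\bigcup_{T\le t<2T}E_t\big)=O(T^{-\gamma})$ for some $\gamma>0$;
\item \emph{$a$-negligible} if $\sum_t\Prob(E_t,\ A^*=a)<\infty$.
\end{itemize}
Each class is closed under finite unions and under passing to subevents. Summable sequences are $a$-negligible. Rare sequences occur only finitely often almost surely, by Borel--Cantelli along $T=2^r$. The notion of negligibility does not refer to any agent, and the following lemma uses this to pass from one agent to another.

\begin{lemma}\label{transfer}
Suppose that $E_t\in\Hp^k_t$ for every $t$.
\begin{enumerate}
\item[(i)] If $(E_t)$ is $a$-negligible, then almost surely $E_t\cap\{A^k_{t+1}=a\}$ occurs only finitely often.
\item[(ii)] If $(E_t)$ is rare and $E_t\subseteq\{N^k_{a,t}\le B\log t\}$ for a constant $B$, then $(E_t)$ is $a$-negligible.
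\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{swap}, $\sum_t\Prob(E_t,A^*=a)$ is the expected number of times at which $E_t\cap\{A^k_{t+1}=a\}$ occurs. This gives (i). At these times $N^k_{a,t}$ takes distinct values. So in case (ii) at most $1+B\log(2T)$ of them lie in $[T,2T)$, and their expected number is $O(T^{-\gamma}\log T)$. Summing over $T=2^r$ gives (ii).
\end{proof}

\begin{lemma}\label{facts}
Let $a$ be an arm, let $j$ and $k$ be neighbors, let $B,c,m,z>0$, and let $\delta,\eta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] We have
\[
\Prob\big(\exists t:\ |N^j_{a,t}-N^k_{a,t}|\ge\delta(N^j_{a,t}+N^k_{a,t})+z\big)\le2e^{-2\delta z}.
\]
The events $\{|N^j_{a,t}-N^k_{a,t}|>ct\}$ are summable, and the events
\[
\{N^j_{a,t}\le B\log t,\ |N^j_{a,t}-N^k_{a,t}|>c\log t\}
\]
are rare.
\item[(b)] $\Prob\big(\exists t:\ N^k_{a,t}\ge z,\ |\hat\mu^k_{a,t}-\mu_a|>\delta\big)\le C_\delta e^{-2\delta^2z}$.
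\item[(c)] The events $\{N^k_{a,t}\ge ct,\ \mu_a<\mu^*-\delta\}$ are rare.
\item[(d)] The events $\{\mu^*\in[\eta,1-\eta],\ N_{a,t}(\kl(\mu_a,\mu^*)+\delta)\le(1-\delta)\log t\}$ are rare.
\item[(e)] For every $t$,
\[
\Prob\Big(\max_iN^i_{a,t}\le m,\ \sum_iN^i_{a,t}\kl(\hat\mu^i_{a,t},\mu_a)\ge z\Big)\le(m+1)^{2n}e^{-z}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{mart}, $X_t=N^j_{a,t}-N^k_{a,t}$ is a martingale with increments in $\{-1,0,1\}$, so its increments are conditionally symmetric. Since $\cosh\lambda\le e^{\lambda^2/2}$, the process $\exp(\lambda X_t-\frac{\lambda^2}2\sum_{s\le t}(X_s-X_{s-1})^2)$ is a supermartingale. The sum of squares is at most $N^j_{a,t}+N^k_{a,t}$. The maximal inequality with $\lambda=\pm2\delta$ gives the displayed bound, for every $\delta>0$.

The summability claim follows by taking $\delta=c/4$ and $z=ct/2$. For the last claim, take $\delta=\min\{1/2,c/(8B)\}$. On the event in question, $N^j_{a,t}+N^k_{a,t}\le2B\log t+|X_t|$, and hence $|X_t|-\delta(N^j_{a,t}+N^k_{a,t})\ge(c/4)\log t$. We then use $z=(c/4)\log T$.

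(b) This is Hoeffding's inequality, summed over all sample sizes that are at least $z$.

(c) If the event occurs for some $t\in[T,2T)$, then $\sum_{s\le2T}(\mu^*-\mu_{A^k_s})\ge c\delta T$. Theorem~\ref{thm1} gives $R(2T)=O(\sqrt T)$, and we apply Markov's inequality.

(d) We use the change of measure of \cite{lr85}, averaged over the prior. If the event occurs for some $t\in[T,2T)$, then
\[
N_{a,T}\le m(\mu):=\frac{(1-\delta)\log(2T)}{\kl(\mu_a,\mu^*)+\delta}\le\bar m:=\frac{\log(2T)}\delta .
\]
By \eqref{swap} for agent $1$,
\begin{equation}\label{starve}
T\,\Prob(A^*=a,\ N_{a,T}\le\bar m)\le\sum_{t=0}^{T-1}\Prob\big(N^1_{a,t}\le\bar m,\ A^1_{t+1}=a\big)\le\bar m+1 .
\end{equation}
Choose $\beta\in(0,\eta/2)$ so that $\kl(x,y')\le\kl(x,y)+\delta$ whenever $x\in[0,1]$, $y\in[\eta,1-\eta]$ and $y<y'<y+\beta$. Fix $\mu$ with $\mu^*\in[\eta,1-\eta]$, and fix $y'\in(\mu^*,\mu^*+\beta)$. Let $\mu'$ be $\mu$ with its coordinate $a$ replaced by $y'$, so that $a$ is optimal under $\mu'$. Write $\Prob_\mu$ for the law of the process given $\theta^*=\mu$.

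List all rewards from arm $a$ in order of round and then of agent, and extend the list to an infinite i.i.d.\ sequence. Let $\Lambda_l$ be the log-likelihood ratio of $\mu_a$ against $y'$ for its first $l$ entries. The action probabilities are fixed functions of the history, so the likelihood ratio of $\Prob_\mu$ against $\Prob_{\mu'}$ on the first $T$ rounds is $\exp(\Lambda_{N_{a,T}})$. Therefore
\begin{equation}\label{change}
\Prob_\mu\big(N_{a,T}\le m(\mu)\big)\le(2T)^{1-\delta/2}\Prob_{\mu'}(N_{a,T}\le\bar m)+\Prob_\mu\Big(\max_{l\le m(\mu)}\Lambda_l>(1-\tfrac\delta2)\log(2T)\Big).
\end{equation}
Under $\Prob_\mu$, the increments of $\Lambda$ have mean $\kl(\mu_a,y')\ge0$, are at most $\log(2/\eta)$, and have a second moment bounded in terms of $\eta$ alone. For $l\le m(\mu)$, the mean of $\Lambda_l$ is at most $(1-\delta)\log(2T)$. So the last event in \eqref{change} requires an upward deviation of $(\delta/2)\log(2T)$ within $\bar m$ steps. By Bernstein's maximal inequality for increments bounded above, its probability is at most $T^{-\gamma}$ for some $\gamma=\gamma(\delta,\eta)>0$.

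We average \eqref{change} over $y'$ uniform in $(\mu^*,\mu^*+\beta)$, and integrate over the prior on $\{\mu^*\in[\eta,1-\eta]\}$. Let $\kappa$ be the regularity constant for $[\eta/2,1-\eta/2]$. The resulting measure for $\mu'$ is at most $(\beta\kappa)^{-1}$ times the prior restricted to $\{A^*=a\}$. By \eqref{starve}, the total is $O(T^{-\delta/2}\log T+T^{-\gamma})$.

(e) There are at most $(m+1)^{2n}$ ways to choose sample sizes $l_i\le m$ and numbers of successes $s_i\le l_i$. The probability that, for each $i$, the first $l_i$ rewards of agent $i$ from arm $a$ contain exactly $s_i$ successes is at most $\exp(-\sum_il_i\kl(s_i/l_i,\mu_a))$. A union bound finishes the proof.
\end{proof}

Let $\kl^+(x,y)=\kl(x,y)$ if $x\le y$, and $\kl^+(x,y)=0$ otherwise. This function is nondecreasing in $y$. On $[0,1]\times[\eta,1-\eta]$ it is uniformly continuous and at most $\log(1/\eta)$.

\begin{lemma}\label{excess}
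Fix an agent $i$, distinct arms $a$ and $b$, numbers $\epsilon,\eta\in(0,1/6)$, and $B\ge4/\eta^2$. For each agent $k$, put $Z^k_t=\kl^+(\hat\mu^k_{a,t},\hat\mu^k_{b,t})$. The following two sequences are $a$-negligible:
\begin{align*}
E'_t&=\big\{N^i_{b,t}\ge t/2,\ \ N^i_{a,t}>B\log t,\ \ \hat\mu^i_{b,t}-\hat\mu^i_{a,t}>\eta\big\},\\
E_t&=\big\{N^i_{b,t}\ge t/2,\ \ \hat\mu^i_{b,t}\in[3\eta,1-3\eta],\ \ B^{-1}\log t\le N^i_{a,t}\le B\log t\big\}\\
&\qquad\cap\big\{nN^i_{a,t}Z^i_t\ge(1+\epsilon)\log t\big\}.
\end{align*}
\end{lemma}

\begin{proof}
On $E'_t\cap\{A^*=a\}$ we have $\mu_a\ge\mu_b$, so one of the two empirical means is more than $\eta/2$ from its true value. By Lemma~\ref{facts}(b), this has probability $O(t^{-2})$. Hence $(E'_t)$ is $a$-negligible.

We turn to $(E_t)$. For each agent $k$, define the event
\[
C^k_t=\big\{N^k_{b,t}\ge t/4,\ \ \hat\mu^k_{b,t}\in[2\eta,1-2\eta],\ \ (2B)^{-1}\log t\le N^k_{a,t}\le2B\log t\big\}\in\Hp^k_t .
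\]

\emph{Step 1: $E_t\setminus C^k_t$ is $a$-negligible for every $k$.}
For each ordered pair of neighbors $j,j'$, the events
\[
\Big\{N^j_{a,t}\le2B\log t,\ \ |N^j_{a,t}-N^{j'}_{a,t}|>\frac{\log t}{2Bn}\Big\}
\]
belong to $\Hp^j_t$ and are rare by Lemma~\ref{facts}(a). So they are $a$-negligible by Lemma~\ref{transfer}(ii). On $E_t$ and outside these events, induction along a shortest path from $i$ to $k$ gives $|N^k_{a,t}-N^i_{a,t}|\le(2B)^{-1}\log t$. This is the required condition on $N^k_{a,t}$.

By Lemma~\ref{facts}(a), outside summable events the counts of arm $b$ differ by at most $t/(4n)$ across every edge. On $E_t$ we then have $N^k_{b,t}\ge t/4$. By Lemma~\ref{facts}(b), outside further summable events both $\hat\mu^i_{b,t}$ and $\hat\mu^k_{b,t}$ are within $\eta/2$ of $\mu_b$. This gives the condition on $\hat\mu^k_{b,t}$.

\emph{Step 2: every agent holds her share of the evidence.}
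We claim that, for every $k$, the events
\[
F^k_t=C^k_t\cap\Big\{nN^k_{a,t}Z^k_t<\Big(1-\frac\epsilon{2n}\Big)\log t\Big\}
\]
are $a$-negligible. They belong to $\Hp^k_t$ and are contained in $\{N^k_{a,t}\le2B\log t\}$. By Lemma~\ref{transfer}(ii), it is enough to show that they are rare.

Let $0<\delta\le\eta/2$. On $C^k_t$ and outside a finite union of rare events, Lemma~\ref{facts}(b) and (c) give
\[
|\hat\mu^k_{a,t}-\mu_a|\le\delta,\qquad|\hat\mu^k_{b,t}-\mu^*|\le2\delta .
\]
In particular $\mu^*\in[\eta,1-\eta]$. Since $\mu_a\le\mu^*$, uniform continuity gives $\kl(\mu_a,\mu^*)\le Z^k_t+\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$. Next we apply Lemma~\ref{facts}(a) along shortest paths from $k$, with $3B$ in place of $B$ and with $c=\delta/n^2$. Outside further rare events, this gives $N_{a,t}\le nN^k_{a,t}+\delta\log t$. Finally, by Lemma~\ref{facts}(d), outside one more rare sequence we have
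\[
\big(nN^k_{a,t}+\delta\log t\big)\big(Z^k_t+\omega(\delta)+\delta\big)>(1-\delta)\log t .
\]
On $C^k_t$ we have $N^k_{a,t}\le2B\log t$ and $Z^k_t\le\log(1/\eta)$. So for a small enough fixed $\delta$, the last display implies $nN^k_{a,t}Z^k_t\ge(1-\frac\epsilon{2n})\log t$. Thus $(F^k_t)$ is rare, as claimed.

\emph{Step 3: adding the shares.}
By Steps 1 and 2, on $E_t$ and outside an $a$-negligible sequence, every $C^k_t$ holds and
\[
\sum_kN^k_{a,t}Z^k_t\ge\frac{1+\epsilon+(n-1)(1-\frac\epsilon{2n})}n\,\log t\ge\Big(1+\frac\epsilon{2n}\Big)\log t .
\]
Suppose in addition that $A^*=a$, so that $\mu_a\ge\mu_b$. For any fixed $\delta\le\eta$, outside summable events we have $|\hat\mu^k_{b,t}-\mu_b|\le\delta$ for every $k$. Then
\[
\kl(\hat\mu^k_{a,t},\mu_a)\ge\kl^+(\hat\mu^k_{a,t},\mu_b)\ge Z^k_t-\omega(\delta).
\]
Choosing $\delta$ so that $2Bn\,\omega(\delta)\le\epsilon/(4n)$, we arrive at
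\[
\max_kN^k_{a,t}\le2B\log t,\qquad\sum_kN^k_{a,t}\kl(\hat\mu^k_{a,t},\mu_a)\ge\Big(1+\frac\epsilon{4n}\Big)\log t .
\]
By Lemma~\ref{facts}(e), this has probability at most $(1+2B\log t)^{2n}\,t^{-1-\epsilon/(4n)}$, which is summable. Hence $(E_t)$ is $a$-negligible.
\end{proof}

We now prove Theorem~\ref{thm2}. We work on an event of probability one on which the coordinates of $\mu$ are distinct, the strong law holds for every reward sequence, and the almost sure consequences of the preceding lemmas hold for all agents, all arms and all rational parameters. Let $b=A^*$ and $a\ne b$, and put $\ell=\kl(\mu_a,\mu^*)\in(0,\infty)$.

By Lemma~\ref{facts}(c), every agent plays every suboptimal arm $o(t)$ times. So $N^i_{b,t}/t\to1$. By Lemma~\ref{facts}(d), $\liminf_tN_{a,t}/\log t\ge1/\ell$. By Lemma~\ref{facts}(a), for neighbors $j,k$ and every $\delta>0$,
\[
\sup_t\big(|N^j_{a,t}-N^k_{a,t}|-\delta(N^j_{a,t}+N^k_{a,t})\big)<\infty .
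\]
Since $N_{a,t}\to\infty$ and the graph is connected, it follows that $N^i_{a,t}/N_{a,t}\to1/n$. Therefore
\begin{equation}\label{lower}
\liminf_{t\to\infty}\frac{N^i_{a,t}}{\log t}\ge\frac1{n\ell} .
\end{equation}
In particular, $\hat\mu^i_{a,t}\to\mu_a$, $\hat\mu^i_{b,t}\to\mu^*$ and $Z^i_t\to\ell$.

Choose a rational $\eta$ with $3\eta<\mu^*<1-3\eta$ and $\eta<\mu^*-\mu_a$, a rational $B>\max\{4/\eta^2,n\ell\}$, and a rational $\epsilon\in(0,1/6)$. The events of Lemma~\ref{excess} belong to $\Hp^i_t$. By Lemma~\ref{transfer}(i), for all large $t$ with $A^i_{t+1}=a$, neither $E'_t$ nor $E_t$ occurs. The failure of $E'_t$ forces $N^i_{a,t}\le B\log t$. In view of \eqref{lower}, the failure of $E_t$ then forces $nN^i_{a,t}Z^i_t<(1+\epsilon)\log t$. The count $N^i_{a,t}$ increases only at these times, and only by one. Hence
\[
\limsup_{T\to\infty}\frac{N^i_{a,T}}{\log T}\le\frac{1+\epsilon}{n\ell} .
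\]
Letting $\epsilon\to0$ and using \eqref{lower} proves \eqref{limit}.\qed

\begin{thebibliography}{99}

\bibitem{ts} W.~R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol.~25, pp.~285--294, 1933.

\bibitem{rv16} D.~Russo and B.~Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{Journal of Machine Learning Research}, vol.~17, pp.~2442--2471, 2016.

\bibitem{lr85} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Advances in Applied Mathematics}, vol.~6, pp.~4--22, 1985.

\bibitem{km12} E.~Kaufmann, N.~Korda, and R.~Munos, ``Thompson sampling: An asymptotically optimal finite-time analysis,'' \emph{Algorithmic Learning Theory}, pp.~199--213, 2012.

\bibitem{ag17} S.~Agrawal and N.~Goyal, ``Near-optimal regret bounds for Thompson sampling,'' \emph{Journal of the ACM}, vol.~64, no.~5, 2017.

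\bibitem{fg22} L.~Fan and P.~W. Glynn, ``The typical behavior of bandit algorithms,'' arXiv:2210.05660, 2022.

\bibitem{ko20} C.~Kalkanl\i{} and A.~\"Ozg\"ur, ``Asymptotic convergence of Thompson sampling,'' arXiv preprint, 2020.

\bibitem{bhw92} S.~Bikhchandani, D.~Hirshleifer, and I.~Welch, ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{Journal of Political Economy}, vol.~100, pp.~992--1026, 1992.

\bibitem{hmst21} M.~Harel, E.~Mossel, P.~Strack, and O.~Tamuz, ``Rational groupthink,'' \emph{Quarterly Journal of Economics}, vol.~136, 2021.

\bibitem{hst24} W.~Huang, P.~Strack, and O.~Tamuz, ``Learning in repeated interactions on networks,'' \emph{Econometrica}, vol.~92, 2024.

\bibitem{acfs02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, vol.~32, pp.~48--77, 2002.

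\bibitem{mkr19} D.~Mart\'inez-Rubio, V.~Kanade, and P.~Rebeschini, ``Decentralized cooperative stochastic bandits,'' \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{lg20} A.~Lalitha and A.~Goldsmith, ``Bayesian algorithms for decentralized stochastic bandits,'' arXiv:2010.10569, 2020.

\bibitem{sgs19} A.~Sankararaman, A.~Ganesh, and S.~Shakkottai, ``Social learning in multi agent multi armed bandits,'' arXiv:1910.02100, 2019.

\bibitem{bsm26} I.~Barnea, O.~Schlisselberg, and Y.~Mansour, ``Collaborating in multi-armed bandits with strategic agents,'' arXiv:2605.13145, 2026.

\bibitem{wpajr20} P.-A. Wang, A.~Proutiere, K.~Ariu, Y.~Jedra, and A.~Russo, ``Optimal algorithms for multiplayer multi-armed bandits,'' \emph{Artificial Intelligence and Statistics}, 2020.

\bibitem{jkl18} C.~Jung, S.~Kannan, and N.~Lutz, ``Quantifying the burden of exploration and the unfairness of free riding,'' arXiv:1810.08743, 2018.

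\bibitem{bp19} S.~Br\^anzei and Y.~Peres, ``Multiplayer bandit learning, from competition to cooperation,'' arXiv:1908.01135, 2019.

\bibitem{dms22} Y.~Deshpande, E.~Mossel, and Y.~Sohn, ``Agreement and statistical efficiency in Bayesian perception models,'' arXiv:2205.11561, 2022.

\bibitem{aa05} S.~Aaronson, ``The complexity of agreement,'' \emph{ACM Symposium on Theory of Computing}, 2005.

\bibitem{dhk07} V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``The price of bandit information for online optimization,'' \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem{bt08} B.~Bercu and A.~Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Annals of Applied Probability}, vol.~18, pp.~1848--1869, 2008.

\bibitem{dkl04} V.~H. de la Pe\~na, M.~J. Klass, and T.~L. Lai, ``Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws,'' \emph{Annals of Probability}, vol.~32, pp.~1902--1933, 2004.

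\end{thebibliography}

\end{document}
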